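# Extremal Eigenvalues as a Function of Batch Size: A Martingale Approach to Adaptively Sampled Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Granziol, Zohren and Roberts model the batch Hessian as a low-rank matrix plus Wigner-like noise, and deduce a formula for its extremal eigenvalues. We locate these eigenvalues without a Wigner model and without independence. The dataset is fixed, each sample may be chosen and weighted according to everything drawn before it, and one sample may be comparable in norm to the entire noise. For incoherent data and a sufficiently random sampler, we prove a non-asymptotic two-sided formula in terms of a predictable compensator, which need not concentrate. The Wigner formula is its second-order truncation. We recover that formula for dependent random fields, after strengthening a variance hypothesis that we show to be insufficient. For rank-one samples of equal norm, the truncation underestimates the top eigenvalue by exactly the norm of one term of the batch average.

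**Keywords:** Batch Hessian, Random Matrix Theory, Outliers, Adaptive Sampling, Matrix Martingales, Learning Rate Scaling

## 1 Introduction

The largest step that decreases a mini-batch loss is set by the top eigenvalue of the batch Hessian. Granziol, Zohren and Roberts (2020) study this eigenvalue for $P$ parameters, $N$ samples and batch size $B$. They take the full Hessian $H_{emp}$ to have low rank, and the noise to be a conditionally centred random field with entry variance $\sigma_\epsilon^2/\mathfrak b$, where $\mathfrak b=B/(1-B/N)$. With $\sigma^2=P\sigma_\epsilon^2/\mathfrak b$, their main theorem states that the top eigenvalue $\lambda$ of $H_{emp}$ moves to
$$
\lambda'=\begin{cases}\lambda+\sigma^2/\lambda,&\lambda>\sigma,\\ 2\sigma,&\text{otherwise.}\end{cases}\tag{1}
$$

A batch Hessian is a sum $\sum_kY_k$ with one term per sample. When the terms have low rank and $B$ is comparable to $P$, they are not small, and two moments do not determine the spectrum. When the sampler reacts to earlier draws, they are not independent either. We handle both effects through the random matrix function
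$$
\mathcal R(m)=\sum_k\mathbb E\big[Y_k(I-mY_k)^{-1}\,\big|\,\text{past}\big].
$$
Our contributions are as follows.

- If $\mathcal R(m)$ is nearly scalar outside a fixed subspace of small dimension, the $j$-th eigenvalue of the batch Hessian is approximately
$$
\min_m\ \max\Big\{\frac1m+\frac1P\operatorname{Tr}\mathcal R(m),\ \lambda_j(\mathcal R(m))\Big\},\tag{2}
$$
provided the minimum is interior. This holds path by path, with polynomially small error.
- Formula (1) follows for conditionally centred fields, for each of the leading eigenvalues.
- For a fixed incoherent dataset, (2) gives the corrections to (1) of every order.
- At a regular edge, a matrix version of (2) removes both the low-rank and the isotropy assumptions.

Section 2 gives motivation and related work, and Section 3 an example. Section 4 sets up the model. Section 5 contains the main result and Section 6 its anisotropic extension. Section 7 turns to learning rates, and Section 8 concludes. The central lemma is proved in Appendix A.

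## 2 Motivation

The argument for (1) passes through the semicircle law of Götze, Naumov and Tikhomirov (2012). That law requires the row variances to be bounded and correct on average, which does not control extremal eigenvalues. Take a symmetric matrix $\epsilon$ of independent signs, and multiply each entry lying in the first row or column by $\sqrt5$. The three variance conditions of Granziol et al. hold with $\sigma_\epsilon=1$. Yet the first column shows that $\|\epsilon/\sqrt P\|\ge\sqrt5$, whereas their theorem, with $H_{emp}=0$ and $\mathfrak b=P$, predicts $2$. Even the Wigner case therefore needs a direct argument at the edge.

### 2.1 Practical Applicability

**Gradient-based optimisation:** Step size rules derived from (1) inherit its error. Section 7 computes the effect on the range of linear scaling.

**Non-uniform batches:** Importance sampling, hard example mining and diversity sampling change the law or the weight of a draw. Our model lets both depend on the whole history.

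### 2.2 Related Work

**Spiked models:** Formula (1) is the additive form of the transition of Baik, Ben Arous and Péché (2005); see Benaych-Georges and Nadakuditi (2011). Baskerville et al. (2022) extend the batch Hessian model to other noise spectra under a hypothesis on the eigenvectors of the noise.

**Small terms:** The sharpest general results we know are those of Brailovskaya and van Handel (2024) and Bandeira, Cipolloni, Schröder and van Handel (2024). They prove (1) non-asymptotically for a broad class of isotropic independent sums. Their error includes $R^{1/3}\sigma^{2/3}(\log P)^{2/3}$, where $R$ bounds one term, so $R\ll\sigma$ is essential. Gaussian comparisons are also known for Markov sums (Van Werde and Sanders, 2023), for causal fields (Banna, Dabo and Merlevède, 2026) and, as a tail bound, for martingales (Tropp, 2026). No Gaussian model with matching covariance gives the correct value in the example of Section 3. For small independent terms, the earlier bounds need less structure than ours and have better rates.

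**Large terms:** For independent samples from Gaussian or similarly concentrated distributions, outlier equations of the type (2) are due to Baik and Silverstein (2006), Lu and Li (2020), Liao and Mahoney (2021), and Ben Arous et al. (2025). Chafaï and Tikhomirov (2018) find the edge for isotropic vectors with well-behaved projections. Manikantan and Bhattacharjee (2026) study adaptive selection of Gaussian vectors. To our knowledge, the two-sided formula is new for large terms chosen adaptively from deterministic data.

**Methods:** We build on the barrier method of Batson, Spielman and Srivastava (2012), its random version by Srivastava and Vershynin (2013), and the random characteristics of von Soosten and Warzel (2019). The function $\mathcal R$ is a predictable version of the free compound Poisson $R$-transform. Our variational formulas are modelled on Lehner (1999). The backward search in Appendix A resembles the witness trees of Moser and Tardos (2010).

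## 3 Illustration of the Key Result

Let the sample Hessians be $H_i=x_ix_i^T$, where the $x_i$ are deterministic, nearly orthogonal, and of squared length $\tau$. Suppose that $H_{emp}$ is close to $\bar\lambda I$ outside a few directions. Draw $B\ll N$ samples uniformly, and put $y=\tau/B$. Section 5.2 shows that
$$
\lambda_j'\approx\begin{cases}\lambda_j+\dfrac{y\lambda_j}{\lambda_j-\bar\lambda},&\lambda_j>\bar\lambda+\sqrt{y\bar\lambda},\\[2mm] (\sqrt{\bar\lambda}+\sqrt y)^2,&\text{otherwise.}\end{cases}\tag{3}
$$
These are the values of Baik and Silverstein, here with no distribution on the data. The noise has $\sigma^2\approx y\bar\lambda$. Formula (1), applied after subtracting $\bar\lambda I$, is too small by $y$ in both phases. For $\bar\lambda=1$ and $\lambda_1=4$ the two formulas give:

| Batch size | $P/2$ | $P$ | $2P$ |
|---|---|---|---|
| Wigner formula (1) | 4.67 | 4.33 | 4.17 |
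| Formula (3) | 6.67 | 5.33 | 4.67 |

## 4 Martingale approach to the Batch Hessian

Matrices are real, eigenvalues are in decreasing order, and $\Pi_V$ is the orthogonal projection onto $V$. We write "$G\preceq G'$ on $V$" when $a^TGa\le a^TG'a$ for all $a\in V$. In a matrix expression, a scalar stands for that multiple of $I$.

### 4.1 The sampling model

Fix subspaces $V_1,\dots,V_N$ of $\mathbb R^P$, with projections $\Pi_i$. We call their indices *sites*. Step $k=1,\dots,n$ draws a site $i_k$ that has not been drawn before, and a symmetric matrix $Y_k$ with range in $V_{i_k}$. These are adapted to a filtration $(\mathcal F_k)$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. For a deterministic symmetric $A$, set
$$H_{batch}=A+\sum_{k=1}^nY_k .$$
A site may be a training sample or a matrix entry.

Fix $K\ge2$ and $\gamma>0$. Outside the appendix, the positive constants $C,c$ and those in $O(\cdot)$ depend only on $K$ and $\gamma$. Let $0<\mu\le c$, and put
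$$q=\mu^{-c_0},\qquad\rho=\mu^{1/50},$$
where $c_0>0$ is a sufficiently small absolute constant. We assume the following, almost surely.

**(i)** The norms of $A$, $Y_k$, $\sum_k\mathbb E_{k-1}Y_k$ and $\sum_k\mathbb E_{k-1}Y_k^2$ are at most $K$. Also $\dim V_i\le q$ and $\log(NP)\le q\le P/2$.

**(ii)** $\|\mathbb E_{k-1}Y_k\|+\|\mathbb E_{k-1}Y_k^2\|\le v_k$, for deterministic $v_k\le\mu$ with $\sum_kv_k\le q$.

**(iii)** One of two conditions holds.

- **(L)** *Large terms.* $\|\Pi_i\Pi_j\|\le\mu$ for $i\ne j$, and $\mathbb P(i_k=i\mid\mathcal F_{k-1})\le p/n$ for all $i,k$, where $p=\min(\mu,N^{-\gamma})$.
- **(S)** *Small terms.* $\|Y_k\|\le\mu$, and $\mathbb E_{k-1}(b^TY_kb)^2\le u_k$ for all unit vectors $b$, for deterministic $u_k$ with $\sum_ku_k\le\mu$.

There is no independence or mixing assumption.

### 4.2 Properties of the compensator

For $M\succ0$ and $Y\prec M^{-1}$ define
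$$
\Phi_M(Y)=(M^{-1}-Y)^{-1},\qquad T_M(Y)=Y(I-MY)^{-1}.
$$
The resolvent identity gives
$$
T_M(Y)=Y+Y\Phi_M(Y)Y,\qquad \Phi_M(Y)=M+MT_M(Y)M.\tag{4}
$$

**Lemma 1.** *Let $V$ contain the range of $Y$. Let $G,G'\succ0$, with $G\preceq G'$ on $V$ and $Y\prec G'^{-1}$. Then $Y\prec G^{-1}$, $\Phi_G(Y)\preceq\Phi_{G'}(Y)$ on $V$, and $T_G(Y)\preceq T_{G'}(Y)$.*

**Proof.** Let the columns of $U$ be an orthonormal basis of $V$. Write $Y=UyU^T$ and $g=U^TGU$. The matrices $GY$ and $gy$ have the same nonzero eigenvalues, so $Y\prec G^{-1}$ if and only if $y\prec g^{-1}$. This gives the first claim. From $(G^{-1}-Y)GU=U(I-yg)$ we get $U^T\Phi_G(Y)U=(g^{-1}-y)^{-1}$, which is increasing in $g$. The last claim follows from (4). ∎

Define the compensator and the barrier by
$$
\mathcal R(M)=A+\sum_{k=1}^n\mathbb E_{k-1}T_M(Y_k),\qquad
L_k(M)=M^{-1}+\sum_{l\le k}\big(\mathbb E_{l-1}T_M(Y_l)-Y_l\big).
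$$
Thus $L_n(M)=M^{-1}+\mathcal R(M)-H_{batch}$. If $M\preceq M'$, Lemma 1 shows that $L_k(M)-L_k(M')$ decreases in $k$. Hence
$$
L_k(M)\succeq L_k(M')+\big[M^{-1}+\mathcal R(M)\big]-\big[M'^{-1}+\mathcal R(M')\big].\tag{5}
$$

## 5 Main Result

Fix $m_+\in[1/K,K]$ such that $Y_k\preceq 1/m_+-1/K$ almost surely for all $k$. Fix a deterministic subspace $W$ with $\dim W\le q$. For $0<m\le m_+$, write $\mathcal R(m)=\mathcal R(mI)$ and
$$
\varphi(m)=\frac1P\operatorname{Tr}\mathcal R(m),\qquad z(m)=\frac1m+\varphi(m).
$$
Let
$$
\Delta=\sup_{0<m\le m_+}\big\|(\mathcal R(m)-\varphi(m))\Pi_{W^\perp}\big\|.
$$
All of these quantities are random. Smallness of $\Delta$ replaces the assumptions of low rank and equal row variances.

**Theorem 2.** *Assume (i)–(iii). Put $\eta=\rho+\Delta$ and*
$$
\Lambda_j=\min_{0<m\le m_+}\max\{z(m),\lambda_j(\mathcal R(m))\}.
$$
*With probability at least $1-\mu^{1/3}$, the following hold for all $j\le q$.*

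1. *$\lambda_j(H_{batch})\le\Lambda_j+C\eta$.*
2. *If $\Delta\le c$ and the minimum is attained at some $m<m_+$, then $\lambda_j(H_{batch})\ge\Lambda_j-C\eta^{1/20}$.*

The smallest eigenvalues are obtained by changing signs.

The proof rests on the next lemma, established in Appendix A. Call a deterministic $M$ *admissible* if $q^{-1}\preceq M\preceq q$ and $Y_k\preceq M^{-1}-q^{-1}$ almost surely for all $k$. In case (L) we also require $\|\Pi_iM\Pi_j\|\le q\mu$ for $i\ne j$.

**Lemma 3.** *Assume (i)–(iii). Let $M$ be admissible, and let $U$ be a deterministic matrix with at most $2q$ orthonormal columns. With probability at least $1-3\sqrt\mu$, both of the following hold.*

*(a) $L_k(M)\succeq U(U^TMU)^{-1}U^T-\rho$ for all $k$.*

*(b) For every $\kappa\in[\rho^{1/4},1]$, if $L_k(M)\succeq\kappa$ for all $k$, then $\|U^T(L_n(M)^{-1}-M)U\|\le\rho/\kappa^2$.*

**Proof of Theorem 2.** *Preliminaries.* For $m\le m_+$ the eigenvalues of $I-mY_k$ lie in $[c,C]$. By (i), $\mathcal R(m)$ and its first two derivatives have norm at most $C$, and the same holds for the derivative of $L_k(m)-1/m$.

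Put $\psi(m)=m^2\varphi'(m)$, so that $z'=-(1-\psi)/m^2$. The function $\psi$ is a positive mixture of the functions $(my/(1-my))^2$, with $y$ an eigenvalue of a possible $Y_k$. Each nonzero one has logarithmic derivative $2/(m(1-my))\ge c$. Therefore
$$\psi'\ge c\,\psi.\tag{6}$$
Choose a constant $m_->0$ so small that for $m\le2m_-$ we have $\psi(m)<1$, and $z(m)$ exceeds both $z(m_+)$ and $\sup\|\mathcal R\|$. Every minimiser then exceeds $2m_-$.

Fix $W_1\perp W$ of dimension $\lfloor q\rfloor$, and let $U$ span $W\oplus W_1$. Apply Lemma 3 to $M=mI$ on a grid of $[m_-,m_+]$ with spacing at most $\rho$. The total failure probability is at most $C\sqrt\mu/\rho\le\mu^{1/3}$. By Lipschitz continuity, both conclusions extend to all $m\in[m_-,m_+]$, with errors multiplied by $C$ and with $\kappa\ge2\rho^{1/4}$. The rest of the argument is deterministic.

Let $\Theta(m)=\Pi_W(\mathcal R(m)-\varphi(m))\Pi_W$. Then
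$$\|\mathcal R(m)-\varphi(m)-\Theta(m)\|\le2\Delta.\tag{7}$$

*Upper bound.* Part (a) gives $L_k(m)\succeq\Pi_W/m-C\rho$. For $k=n$ this reads
$$
H_{batch}\preceq\mathcal R(m)+\frac1m\Pi_{W^\perp}+C\rho.\tag{8}
$$
Up to $C\eta$, the right side is the direct sum of $z(m)I$ on $W^\perp$ and the compression of $\mathcal R(m)$ to $W$. By interlacing, the $j$-th eigenvalue of this direct sum is at most $\max\{z(m),\lambda_j(\mathcal R(m))\}$. This proves part 1.

*A gap for the barrier.* Let $m_1$ be the least $m\le m_+$ for which $\psi(m)\ge1$ or $\lambda_j(\mathcal R(m))\ge z(m)$. It exists, since otherwise the function being minimised would be strictly decreasing on $(0,m_+]$. By continuity,
$$m_1>2m_-,\qquad\psi(m_1)\le1,\qquad\Lambda_j\le z(m_1).$$
Put $h=\eta^{1/10}$, $m_2=m_1-2h$ and $m_3=m_1-3h$. Let $m\in\{m_2,m_3\}$ and $m'=m+h$. By (6), $1-\psi\ge ch$ on $[m,m']$, so $z(m)-z(m')\ge ch^2$. Also $\Theta(m')-\Theta(m)\preceq Ch\,\Pi_W$. Combining (5), (7) and part (a) at $m'$, we get for every $k$
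$$
L_k(m)\succeq(1/m'-Ch)\Pi_W+ch^2-C\eta\succeq\tfrac12ch^2.
$$
Since $h^2\ge\rho^{1/5}$, part (b) applies. By (7), the matrix $z(m)+\Theta(m)-H_{batch}$ is within $2\Delta$ of $L_n(m)$. It is therefore positive definite, and its inverse $G(m)$ satisfies
$$
\|U^TG(m)U-m\|\le C\eta/h^4=Ch^6.\tag{9}
$$

*First case: $\lambda_j(\mathcal R(m_1))=z(m_1)$.* Take $m=m_2$. Then $\lambda_j(\Theta(m))\ge1/m-Ch>0$, so the top $j$ eigenvectors of $\Theta(m)$ lie in $W$. For a unit vector $a$ in their span, put $x=G(m)a$. By (9), $\Pi_Wx=ma+O(h^6)$. Hence $|x|\ge c$, and
$$
x^T(H_{batch}-z(m))x=x^T\Theta(m)x-a^TG(m)a\ge-Ch.
$$
The multiples of these vectors form a space of dimension $j$. Thus $\lambda_j(H_{batch})\ge z(m_2)-Ch\ge\Lambda_j-Ch$.

*Second case: $\psi(m_1)=1$.* Let $H_\perp$ be the compression of $H_{batch}$ to $W^\perp$, and put $z_l=z(m_l)$ for $l=2,3$. Then $z_l-H_\perp\succ0$. For a unit vector $a\in W_1$, the Schur complement formula and (9) give
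$$
a^T(z_l-H_\perp)^{-1}a=\min_{w\in W}(a+w)^TG(m_l)(a+w)=m_l+O(h^6).
$$
Subtracting the two equations yields $(z_3-z_2)\,a^T(z_2-H_\perp)^{-2}a\ge h/2$. Since $z'(m_1)=0$, we have $0<z_3-z_2\le Ch^2$. As $\dim W_1\ge j$, the min–max principle gives $z_2-\lambda_j(H_\perp)\le C\sqrt h$. By interlacing, $\lambda_j(H_{batch})\ge\Lambda_j-C\sqrt h$. ∎

**Comments on the Proof:** Inequality (8) needs no assumption on $\Delta$. Some restriction is necessary in part 2. A single sample of large curvature can force $m_+$ to be small, although that sample is unlikely to enter the batch.

### 5.1 The Wigner formula for dependent fields

**Corollary 4.** *Let $P\to\infty$, with $\sigma_\epsilon>0$ and $\sigma^2=P\sigma_\epsilon^2/\mathfrak b>0$ fixed. Let $\epsilon$ be symmetric, with entries bounded by a power of $\log P$. Suppose each entry on or above the diagonal is centred conditionally on all the others, and that*
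$$\max_a\Big|\frac1P\sum_b\epsilon_{ab}^2-\sigma_\epsilon^2\Big|\to0\quad\text{in probability.}$$
*Let $H_{emp}$ be deterministic, of bounded norm and of rank at most $P^{c_0/3}$. Then, uniformly in $j\le P^{c_0/3}$, the eigenvalue $\lambda_j(H_{emp}+\epsilon/\sqrt{\mathfrak b})$ is given by (1) with $\lambda=\lambda_j(H_{emp})$, up to $o(1)$ in probability.*

**Proof.** The sites are the pairs $a\le b$, with subspaces $\operatorname{span}(e_a,e_b)$. Reveal them in an independent uniform order, and let $Y_k$ contain the revealed entry of $\epsilon/\sqrt{\mathfrak b}$ and its mirror image. Then $\mathbb E_{k-1}Y_k=0$. When $r$ sites remain, we may take, up to logarithmic factors,
$$\|Y_k\|\le P^{-1/2},\qquad v_k=1/\max(P,r),\qquad u_k=1/(Pr).$$
So (ii) and (S) hold with $\mu=P^{-1/3}$.

The matrices $Y_k^2$ are diagonal and sum to $\sigma^2+o(1)$. Freedman's inequality, applied to each diagonal entry, gives the same for $\sum_k\mathbb E_{k-1}Y_k^2$. To secure (i), set $Y_k=0$ from the first step at which this running sum exceeds $2\sigma^2$ in norm. This change is predictable and occurs with probability $o(1)$.

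Take $A=H_{emp}$, let $W$ be its range, and put $m_+=2/\sigma$. Uniformly in $m$, we have $\mathcal R(m)=H_{emp}+\sigma^2m+o(1)$. Hence $\Delta=o(1)$, and the function to be minimised is $\max(1/m,\lambda)+\sigma^2m+o(1)$. Its minimum is (1) up to $o(1)$. Its value at $m_+$ is larger by at least $\sigma/2-o(1)$, so both parts of Theorem 2 apply. ∎

### 5.2 Sampling from a fixed dataset

**Corollary 5.** *Let $H_1,\dots,H_N$ be deterministic symmetric matrices with ranges $V_i$ of dimension at most $q$, and let $\log(NP)\le q\le P/2$. Suppose that*
$$
\|H_i\|\le KB,\qquad\Big\|\frac1N\sum_i|H_i|\Big\|\le K,\qquad\|\Pi_i\Pi_j\|\le\mu\quad(i\ne j),
$$
*and that $B^{-1/2}\le\mu$ and $KB/N\le\min(\mu,N^{-\gamma})$. Draw $B$ distinct indices by any rule whose conditional probabilities are at most $K/N$, and attach any adapted weights $|w_k|\le K$. Then Theorem 2, with $K$ enlarged, applies to $B^{-1}\sum_kw_kH_{i_k}$.*

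*For uniform sampling with unit weights, with probability at least $1-3\sqrt\mu$ and uniformly in $m\le m_+$,*
$$
\mathcal R(m)=\frac1N\sum_{i=1}^NH_i\Big(I-\frac mBH_i\Big)^{-1}+O(B/N).\tag{10}
$$

**Proof.** With $Y_k=w_kH_{i_k}/B$ we have $\|Y_k\|\le C$ and $\mathbb E_{k-1}|Y_k|\preceq C/B$. This gives (i), (ii) and (L), both for $Y_k$ and for $|Y_k|$.

In the uniform case, put $T_i=T_{mI}(H_i/B)$. Then
$$\mathcal R(m)=\sum_{k=1}^B\frac1{N-k+1}\Big(\sum_iT_i-\sum_{l<k}T_{i_l}\Big).$$
The coefficients sum to $(B/N)(1+O(B/N))$, and $\pm T_{i_l}\preceq C|Y_l|$. Lemma 3(a), applied to $|Y_k|$ with a small scalar $M$, gives $\sum_l|Y_l|\preceq C$. This proves (10). ∎

The expansion of (10) begins with $H_{emp}+\frac m{BN}\sum_iH_i^2$. Formula (1) results from keeping these two terms and treating the second as scalar.

We can now justify (3). Let $P\to\infty$ with $\bar\lambda$, $y$, $j$ and $\dim W$ fixed and $\|H_{emp}\|$ bounded. Assume, for some $\zeta>0$, that
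$$|x_i^Tx_{i'}|\le P^{-\zeta}\tau\ \ (i\ne i'),\qquad B^{1+\zeta}\le N\le P^{1/\zeta},\qquad\|(H_{emp}-\bar\lambda)\Pi_{W^\perp}\|\to0.$$
Since $\tau=\operatorname{Tr}H_{emp}$, the batch size is of order $P$, and Corollary 5 applies with $\mu$ a negative power of $P$. It gives $\mathcal R(m)=H_{emp}/(1-my)+o(1)$. Take $1/m_+=y+\frac12\sqrt{y\bar\lambda}$. Without the $o(1)$ terms, the minimum in (2) is attained only at
$$1/m=y+\max\big(\lambda_j-\bar\lambda,\sqrt{y\bar\lambda}\big).$$
This point is bounded away from $m_+$, and the value there is (3).

## 6 Extension to anisotropic Hessians of arbitrary rank

Without isotropy, $m$ must be replaced by a matrix. Let $\nu$ be a deterministic finite measure on a compact set $\mathcal Y$ of symmetric matrices, and suppose that every $Y_k$ lies in $\mathcal Y$. Assume that each $Y\in\mathcal Y$ has range in some $V_i$, and that $\|Y\|$, $\|\int Y\,d\nu\|$ and $\|\int Y^2d\nu\|$ are at most $K$. For uniform sampling, the natural choice is $\nu=\frac BN\sum_i\delta_{H_i/B}$. Put
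$$
\mathcal R_\nu(M)=A+\int T_M(Y)\,d\nu,\qquad F(M)=M^{-1}+\mathcal R_\nu(M),\qquad\lambda_*=\inf_M\lambda_1(F(M)).
$$
The infimum is over $M\succ0$ with $Y\prec M^{-1}$ for all $Y\in\mathcal Y$. Since $F\succeq-2K$ and $F(I/2K)\preceq C$, we have $|\lambda_*|\le C$.

For $z>\lambda_*$, iterate $M\mapsto(z-\mathcal R_\nu(M))^{-1}$ from $M=0$, with $T_0(Y)=Y$. Choose $M'$ with $F(M')\preceq z'<z$. By Lemma 1 and induction, the iterates increase and stay below $(M'^{-1}+z-z')^{-1}$. They also decrease in $z$. Their limit $M(z)$ is therefore decreasing in $z$, and satisfies
$$F(M(z))=zI,\qquad(z+2K)^{-1}\preceq M(z)\preceq(z-\lambda_*)^{-1}.$$

**Theorem 6.** *Assume (i)–(iii). Let $q^{-1/2}\le\kappa\le c$, and put $z_l=\lambda_*+l\kappa$ and $M_l=M(z_l)$ for $l=1,2,3$. Suppose that $\|\Pi_iM_l\Pi_i\|\le K$ for all $i$, and that $Y\preceq(1-1/K)M_l^{-1}$ for all $Y\in\mathcal Y$. In case (L), suppose also that $\|\Pi_iM_l\Pi_j\|\le q\mu$ for $i\ne j$. Outside an event of probability at most $9\sqrt\mu$, the bound $\max_l\|\mathcal R(M_l)-\mathcal R_\nu(M_l)\|\le\kappa^3$ implies*
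$$\lambda_*-C\kappa^{1/4}\le\lambda_1(H_{batch})\le\lambda_*+2\kappa.$$

**Proof.** Let $E=M_2-M_3\succeq0$. We first show that $\|E\|\ge c\sqrt\kappa$. We may assume that $\|E\|$ is below a small constant. Since $M_3\succeq c$, every $M=M_3+tE$ with $t\in[0,4]$ then satisfies $Y\preceq(1-1/2K)M^{-1}$ on $\mathcal Y$. Thus $\Phi_M(Y)\preceq2KM$, and by (4), $T=T_M(Y)$ satisfies $T^2\preceq CY^2$. Consequently
$$
\frac{d^2}{dt^2}F(M)=2M^{-1}EM^{-1}EM^{-1}+2\int TETET\,d\nu=O(\|E\|^2).
$$
It follows that
$$F(M_3+4E)=4z_2-3z_3+O(\|E\|^2)=\lambda_*-\kappa+O(\|E\|^2).$$
The definition of $\lambda_*$ forces $\|E\|^2\ge c\kappa$.

The $M_l$ are admissible. Apply Lemma 3 to each, with $U$ a top unit eigenvector $a$ of $E$. As $c_0$ is small, $\rho^{1/4}\le\kappa/2$. Part (a) for $M_1$ gives $H_{batch}\preceq z_1+\kappa^3+\rho$, which proves the upper bound.

By (5), $L_k(M_l)\succeq\kappa/2$ for $l=2,3$ and all $k$. Also $L_n(M_l)$ is within $\kappa^3$ of $z_l-H_{batch}$. Part (b) therefore gives
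$$a^T(z_l-H_{batch})^{-1}a=a^TM_la+O(\kappa).$$
Subtracting, we get $\kappa\,(z_2-\lambda_1(H_{batch}))^{-2}\ge c\sqrt\kappa$, which proves the lower bound. ∎

## 7 Consequences for SGD learning rates

When $\lambda_1(H_{batch})>0$, a gradient step decreases the quadratic model of the batch loss for every nonzero gradient exactly when $0<\alpha<2/\lambda_1(H_{batch})$. In the outlier phase of (3), this threshold is asymptotically
$$
\alpha_{\max}(B)=\frac2{\lambda_1}\cdot\frac B{B+B_*},\qquad B_*=\frac\tau{\lambda_1-\bar\lambda}.
$$
This confirms the linear growth followed by saturation that Granziol et al. describe. The crossover is different, however. Formula (1) would multiply $B_*$ by $\bar\lambda/\lambda_1$, which is small for a strong outlier. For adaptive samplers, (8) bounds $\lambda_1(H_{batch})$, and hence gives a safe step, from the conditional laws of the draws alone.

## 8 Conclusion

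Under our assumptions, a predictable compensator determines the extremal eigenvalues of the batch Hessian, even when the samples are individually large and adaptively chosen. The spiked Wigner formula is the case in which the compensator is affine in $m$ with scalar slope.

There are four limitations. For large terms we need $B\le N^{1-\gamma}$, so the difference between $\mathfrak b$ and $B$ is not resolved. The lower bounds exclude minima on the boundary. The exponents are far from optimised. Finally, incoherence is a hypothesis that we have not tested on trained networks.

## Appendix A. Proof of the Central Lemma

The proof has three ingredients.

- A slightly altered compensator gives the inverse barrier a drift of fixed sign, as long as that inverse is controlled on the undrawn sites.
- A large draw strongly affects only a few sites. Tracing these effects backwards ends after a bounded number of steps.
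- Reflection keeps the barrier positive, and the total amount of reflection is small.

### A.1 Background

We use two martingale inequalities. If real martingale differences $x_k$ satisfy $|x_k|\le b$ and $\sum_k\mathbb E_{k-1}x_k^2\le v$, then (Freedman, 1975)
$$
\mathbb P\Big(\max_k\Big|\sum_{l\le k}x_l\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v+2bu}\Big).
$$
If symmetric $P\times P$ martingale differences $Z_k$ satisfy $\theta\|Z_k\|\le1$, then $\operatorname{Tr}\exp\sum_{l\le k}(\theta Z_l-\theta^2\mathbb E_{l-1}Z_l^2)$ is a supermartingale. This is the construction of Tropp (2011, Section 2), with $e^x\le1+x+x^2$ on $[-1,1]$. Hence
$$
\mathbb P\Big(\exists k:\ \lambda_1\Big(\sum_{l\le k}(Z_l-\theta\,\mathbb E_{l-1}Z_l^2)\Big)\ge u/\theta\Big)\le Pe^{-u}.\tag{11}
$$

Set
$$\delta=\mu^{1/40},\qquad\ell=\delta^2,\qquad\beta=\delta^5,\qquad t_0=1/(2q^2).$$
In this appendix $C$ is absolute, and $x\lesssim y$ or $x=O_q(y)$ means $\|x\|\le q^Cy$. Only finitely many such exponents occur. We choose $c_0$ so that $q^C\le\delta^{-1/5}$ for all of them. In particular $q^C\delta\le\rho$. Since $\mu$ is small, $q$ exceeds $\log(1/\mu)$ and every constant that depends only on $K$ and $\gamma$.

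For $|t|\le t_0$, put $M_t=(1+t)M$. Admissibility gives $(3q)^{-1}\preceq\Phi\preceq2q$ for $\Phi=\Phi_{M_t}(Y_k)$. Also $\partial_t\Phi=(1+t)^{-2}\Phi M^{-1}\Phi$. By (4), for $-t_0\le t\le t'\le t_0$,
$$
q^{-C}(t'-t)Y_k^2\preceq T_{M_{t'}}(Y_k)-T_{M_t}(Y_k)\preceq q^C(t'-t)Y_k^2.\tag{12}
$$

### A.2 Two reflected barriers

We run one process for each sign $\pm$, and usually suppress the sign. Put $\Gamma_k=\mathbb E_{k-1}T_{M_{\pm2\delta}}(Y_k)$, so that $\|\Gamma_k\|\lesssim v_k$. Starting from $Q_0=M^{-1}$, define
$$
\tilde Q_k=Q_{k-1}+\Gamma_k-Y_k,\qquad J_k=(\ell-\tilde Q_k)_+,\qquad Q_k=\tilde Q_k+J_k\succeq\ell.
$$
By (12) and (ii),
$$Q_k=L_k(M)+\sum_{l\le k}J_l+O_q(\delta).\tag{13}$$

Let $G_k=Q_k^{-1}$ and $\hat G_k=(Q_{k-1}+\Gamma_k)^{-1}$. The matrix $\hat G_k$ is predictable and positive definite, with
$$\|\hat G_k\|\le2/\ell,\qquad\|\hat G_k-G_{k-1}\|\lesssim\delta^{36}.\tag{14}$$

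Call step $k$ *good* if, on $V_i$ for every $i\notin\{i_1,\dots,i_{k-1}\}$,
$$\pm(\hat G_k-M)\preceq\delta M\qquad\text{and}\qquad\hat G_k\preceq M_{t_0}.\tag{15}$$
This event is predictable. For the plus sign, the first condition implies the second.

On a good step, Lemma 1 shows that $\tilde Q_k\succ0$ and that $\Phi_{\hat G_k}(Y_k)\preceq2q$ on $V_{i_k}$. So $T_k=T_{\hat G_k}(Y_k)$ has range in $V_{i_k}$, and $|T_kb|\lesssim|Y_kb|$ for all $b$. Lemma 1 and (12) also give
$$\pm(\Gamma_k-\mathbb E_{k-1}T_k)\succeq q^{-C}\delta\,\mathbb E_{k-1}Y_k^2.$$

Put $\Xi_k=\hat G_kT_k\hat G_k$ on good steps and $\Xi_k=0$ otherwise. Let
$$Z_k=\Xi_k-\mathbb E_{k-1}\Xi_k,\qquad\Sigma_k=\hat G_k\,\mathbb E_{k-1}[Y_k^2]\,\hat G_k.$$
On a good step, (4) gives
$$\tilde Q_k^{-1}=\hat G_k+\Xi_k,\qquad G_{k-1}=\hat G_k+\hat G_k(\Gamma_k+\Gamma_kG_{k-1}\Gamma_k)\hat G_k.$$
Therefore
$$
\pm(\tilde Q_k^{-1}-G_{k-1}-Z_k)\preceq-q^{-C}\delta\,\Sigma_k+q^Cv_k^2\ell^{-3}.\tag{16}
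$$
The last terms sum to $O_q(\delta^{34})$. Finally, $1/x\ge1/\ell+(\ell-x)/\ell^2$ for $x>0$, so on a good step
$$G_k+\ell^{-2}J_k\preceq\tilde Q_k^{-1}.\tag{17}$$

### A.3 Large influences form small clusters

In case (L), say that step $k$ *marks* a subspace $V$ if $\|\Pi_{i_k}\hat G_k\Pi_V\|>\beta$. It marks site $i$ if it marks $V_i$. In case (S), by convention, nothing is marked. Put $r=\lceil2+2/\gamma\rceil$ and $s=r^r$.

Consider case (L). For a set $S$ of sites, the Gram matrix of the union of their orthonormal bases is within $|S|\mu$ of the identity. In particular, $\|\sum_{i\in S}\Pi_i\|\le1+|S|\mu$.

Let $X$ have at most $2q$ columns and norm at most $2/\ell$. We claim that at most
$$d=16q/(\ell\beta)^2\le\mu^{-1/2}$$
sites satisfy $\|\Pi_iX\|>\beta$. Otherwise, a set $S$ of $\lfloor d\rfloor+1$ such sites would give the contradiction
$$|S|\beta^2<\operatorname{Tr}X^T\Big(\sum_{i\in S}\Pi_i\Big)X\le2\cdot2q\cdot4/\ell^2=d\beta^2.$$

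It follows that each step marks at most $d$ sites. Since $\hat G_k$ is predictable, it also follows that step $k$ marks a given subspace of dimension at most $2q$ with conditional probability at most $dp/n$. Note that $dp\le\sqrt p$ and $N\le p^{-1/\gamma}$. Successive conditioning and union bounds give three estimates.

1. The range of $U$ is marked with probability at most $dp\le\sqrt\mu$.
2. Some site is marked $r$ times with probability at most $N(dp)^r\le p$.
3. There are steps $k_0<\dots<k_r$, each but the last marking the site drawn at the next, with probability at most $n^{r+1}(dp/n)^r\le p$.

We exclude these three events. Call $i_k$ a *parent* of $i$ if step $k$ marks $i$ and $i\notin\{i_1,\dots,i_k\}$. The *cluster* of a site consists of that site and all its ancestors. Each site has fewer than $r$ parents, and ancestry has depth at most $r$. So every cluster has at most $s$ sites. In case (S), clusters are singletons.

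### A.4 Fluctuations between marks

For a set $S$ of sites, put $V_S=\sum_{i\in S}V_i$. We show that, outside an event of probability $\mu$,
$$\Big\|\Pi_V\sum_{k\in\mathcal I}Z_k\,\Pi_V\Big\|\lesssim\delta^3\tag{18}$$
for every interval of steps $\mathcal I$ in either of two situations:

- $V=V_S$ with $|S|\le s$, and no step of $\mathcal I$ marks a site of $S$;
- $V$ is the range of $U$, and no step of $\mathcal I$ marks it.

Take a $1/4$-net of the unit sphere in each of these spaces. The nets have at most $(N+1)^s9^{2sq}\le e^{q^3}$ points in total. It suffices to bound the quadratic form at each net point $a$. Put $b_k=\hat G_ka$ and $x_k=a^T\Xi_ka$.

*Case (S).* Here $|x_k|\lesssim|b_k^TY_kb_k|+|Y_kb_k|^2$. Thus $|x_k|\lesssim\mu\ell^{-2}$ and $\sum_k\mathbb E_{k-1}x_k^2\lesssim\mu\ell^{-4}$. Put $x_k'=x_k$.

*Case (L).* Here $|x_k|\lesssim|\Pi_{i_k}b_k|\,|Y_kb_k|$. Put $x_k'=x_k\mathbf 1\{|\Pi_{i_k}b_k|\le s\beta\}$. Then
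$$
|x_k'|\lesssim\beta/\ell=\delta^3,\qquad\sum_k\mathbb E_{k-1}x_k'^2\lesssim\delta^6,\qquad\sum_k\mathbb E_{k-1}|x_k-x_k'|\lesssim\ell^{-2}dp\le\delta^{16}.
$$
By the Gram matrix bound, a unit vector $a\in V_S$ can be written as $\sum_{i\in S}a_i$, with $a_i\in V_i$ and $\sum_i|a_i|\le\sqrt{2s}\le s$. Hence $x_k'=x_k$ for all $k\in\mathcal I$. The same equality is immediate when $V$ is the range of $U$.

In both cases, Freedman's inequality bounds all partial sums of $x_k'-\mathbb E_{k-1}x_k'$ by $q^C\delta^3$, except with probability $2e^{-q^4}$. A union bound over the nets proves (18). From now on we assume (18).

### A.5 Control on the undrawn sites

Suppose that steps $1,\dots,k_*$ are good. For the minus sign, suppose also that $J_1=\dots=J_{k_*}=0$. By (16) and (17), for $0\le j\le k\le k_*$,
$$\pm(G_k-G_j)\preceq\pm\sum_{j<l\le k}Z_l+q^C\delta^{34}.\tag{19}$$
Since $G_0=M$ and the range of $U$ is never marked, (18) gives
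$$\pm U^T(G_k-M)U\preceq\delta\,U^TMU.\tag{20}$$

Fix a cluster $\mathcal A$. We claim that for every $k\le k_*$ and every nonempty $S\subseteq\mathcal A\setminus\{i_1,\dots,i_k\}$,
$$\pm(G_k-M)\preceq(s+1-|S|)\,\delta^2M\quad\text{on }V_S.\tag{21}$$

We use downward induction on $|S|$. If no step up to $k$ marks a site of $S$, then (18) and (19) with $j=0$ prove (21).

Otherwise, let $j\le k$ be the last such step. Then $i_j$ is a parent of a site in $S$. So $S'=S\cup\{i_j\}$ is a strictly larger subset of $\mathcal A$, and it is disjoint from $\{i_1,\dots,i_{j-1}\}$. In particular this case cannot occur when $S=\mathcal A$, which starts the induction.

By the induction hypothesis at time $j-1$ and by (14), we have $\pm(\hat G_j-M_{\pm t})\preceq0$ on $V_{S'}$, where $t=(s-|S|)\delta^2+\delta^3$. This space contains the range of $Y_j$. Also $G_j\preceq\Phi_{\hat G_j}(Y_j)$, with equality for the minus sign. Lemma 1 therefore gives
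$$\pm\big(G_j-\Phi_{M_{\pm t}}(Y_j)\big)\preceq0\quad\text{on }V_{S'}.$$

For a unit vector $a\in V_S$, admissibility gives $|\Pi_{i_j}Ma|\le sq\mu$. By (4), the quadratic form of $\Phi_{M_{\pm t}}(Y_j)-M_{\pm t}$ on $V_S$ is thus $O_q(\mu^2)$. Steps $j+1,\dots,k$ mark no site of $S$, so by (18) and (19) they add only $O_q(\delta^3)$. Since $M\succeq q^{-1}$, this proves (21).

Now take $S=\{i\}$ inside the cluster of an undrawn site $i$, and use (14). We conclude that the first condition in (15) holds at step $k_*+1$.

### A.6 Completion of the proof

*Part (a).* Take the plus sign. By Section A.5 and induction, every step is good.

We have $\hat G_k^2\preceq(2/\ell)\hat G_k$, and $\hat G_k\preceq2q$ on $V_{i_k}$. Together with $|T_kb|\lesssim|Y_kb|$, these bounds give
$$\|Z_k\|\lesssim\ell^{-1},\qquad\mathbb E_{k-1}Z_k^2\preceq\mathbb E_{k-1}\Xi_k^2\preceq q^C\ell^{-1}\Sigma_k.$$
Choose $\theta=q^{-C}\delta\ell$, with $C$ large enough that $\theta\|Z_k\|\le1$ and that $\theta\,\mathbb E_{k-1}Z_k^2$ is dominated by the multiple of $\Sigma_k$ in (16). Sum (16), and use (17) and (11) with $u=\log(P/\mu)$. Outside an event of probability $\mu$,
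$$
\ell^{-2}\sum_kJ_k\preceq M+\frac{q^C}{\delta\ell}.
$$
Hence $\|\sum_kJ_k\|\lesssim\ell/\delta=\delta$.

The matrix $G_k^{1/2}U(U^TG_kU)^{-1}U^TG_k^{1/2}$ is an orthogonal projection. With (20), this gives
$$Q_k\succeq U(U^TG_kU)^{-1}U^T\succeq(1+\delta)^{-1}U(U^TMU)^{-1}U^T.$$
Part (a) now follows from (13).

*Part (b).* Suppose that $L_k(M)\succeq\kappa$ for all $k$. For either sign, if $J_1=\dots=J_{k-1}=0$, then (13) gives
$$\tilde Q_k=L_k(M)+O_q(\delta)\succeq\kappa/2\succeq\ell.$$
By induction, neither process is ever reflected. Consequently
$$\|G_k^\pm-L_k(M)^{-1}\|\lesssim\delta/\kappa^2\le\sqrt\delta.\tag{22}$$

All steps of the plus process are good. By (14) and (22), the minus process therefore always satisfies the second condition in (15). Section A.5 and induction show that all of its steps are good as well. So (20) holds for both signs. Combined with (22), it gives
$$\|U^T(L_n(M)^{-1}-M)U\|\lesssim\delta/\kappa^2,$$
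which proves (b).

The excluded events do not depend on $\kappa$. Their total probability is at most $2(\sqrt\mu+2p+\mu)+\mu\le3\sqrt\mu$. ∎
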